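\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nys}{Nystr\"om}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Short Proofs and Corrections of Deterministic Estimates for\\
\nys\ Approximation of Symmetric Indefinite Kernel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \nys\ method approximates a kernel matrix from the columns indexed by a few
landmark points. Cai, Nagy and Xi stated a max norm error bound for arbitrary
symmetric kernels, and a discrepancy bound for the anchor nets that they use to
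select landmarks. We show that neither theorem is true exactly as printed, and we
give short proofs of corrected versions. The error bound fails for a positive
definite $3\times3$ matrix. Once the range of one minimum is restricted, it follows
with its original constants from a one-line identity. The same identity proves the
unmodified bound for Gaussian, Mat\'ern and multiquadric kernels, and the unmodified
corollary for all Lipschitz kernels. The discrepancy bound needs a non-overlap
hypothesis, which the original proof uses without stating it. Under that hypothesis
the whole anchor net theorem follows from one counting estimate.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many learning algorithms work with the matrix $K=[\kappa(x,y)]_{x,y\in X}$ of a real
symmetric kernel $\kappa$ on a set $X\subset\mathbb{R}^d$ of $n$ points. When $n$ is
too large for $K$ to be stored, one can pick landmark points
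$S=\{z_1,\dots,z_r\}\subset X$ and use the \nys\ approximation \cite{WS}
\[
  K\approx K_{XS}K_{SS}^+K_{SX},\qquad K_{IJ}:=[\kappa(x,y)]_{x\in I,\,y\in J}.
\]
We write $R:=K-K_{XS}K_{SS}^+K_{SX}$ for its error. The main theorem of Cai, Nagy and
Xi \cite[Theorem 3.2]{CNX} asserts that, for every symmetric kernel,
\begin{equation}\label{eq:printed}
  \norm{R}_{\max}\le E_r+2\hat E_r+\norm{K_{SS}^+}\hat E_r^2,
\end{equation}
where
\begin{equation}\label{eq:EE}
  E_r:=\max_{x,y\in X}\,\min_{u,v\in S}|\kappa(x,y)-\kappa(u,v)|,\qquad
  \hat E_r:=\max_{x\in X}\,\min_{u\in S}\norm{K_{xS}-K_{uS}}.
\end{equation}
This estimate motivates their \emph{anchor nets}, which are the subject of a second
main result \cite[Theorem 4.5]{CNX}. An attempt to simplify the two proofs leads to
the following questions.
\begin{itemize}
\item \textbf{Question 1.} In what form, and for which kernels, is
\eqref{eq:printed} true?
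\item \textbf{Question 2.} How little is needed to prove the error bound and the
properties of anchor nets?
\end{itemize}
We do not prove the two theorems in their literal generality, because both literal
statements are false. Our results are the following.
\begin{enumerate}
\item \textbf{The error bound from one identity.} For every symmetric kernel, and
with $K_{SS}$ allowed to be singular, \eqref{eq:printed} holds if the minimum in $E_r$
is restricted to landmarks that represent $x$ and $y$ to within $\hat E_r$
(Theorem~\ref{thm:main}). For a class that contains the Gaussian, Mat\'ern and
multiquadric kernels, \eqref{eq:printed} holds as printed, even with $E_r$ deleted
(Theorem~\ref{thm:definite}). The geometric bound \cite[Corollary 3.4]{CNX} holds in
full (Corollary~\ref{cor:lip}).
\item \textbf{The anchor net theorem from one count.} For non-overlapping boxes, all
assertions of \cite[Theorem 4.5]{CNX} follow from the fact that every box is filled
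with the same density of points (Theorem~\ref{thm:net}). The proof uses no induction,
and it removes the assumption of exact proportionality from the convergence rate.
\item \textbf{Necessity of the corrections.} The right side of \eqref{eq:printed} can
vanish while the error is positive. This happens for a positive definite matrix, for
the sigmoid kernel and for the thin plate spline. The anchor net construction can
produce overlapping boxes, and then its discrepancy need not tend to zero.
\end{enumerate}

Section~\ref{sec:review} discusses earlier work. The error estimates are proved in
Section~\ref{sec:error} and the anchor net theorem in Section~\ref{sec:net}.
Section~\ref{sec:examples} contains the counterexamples, and
Section~\ref{sec:conclusion} concludes. Our notation is as follows.
\begin{itemize}
\item $|x-y|$ is the Euclidean distance, and $\dist_\infty$ is the $\ell^\infty$ distance;
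\item $\norm{\cdot}$ is the Euclidean or spectral norm, and $\norm{\cdot}_{\max}$ is the
largest modulus of an entry;
\item $A^+$ is the Moore--Penrose inverse, so $AA^+A=A$, and $AA^+$ and $A^+A$ are
orthogonal projectors;
\item $e_u\in\mathbb{R}^S$ and $\chi_x\in\mathbb{R}^X$ are the coordinate vectors of
$u\in S$ and $x\in X$;
\item $\lambda$ is Lebesgue measure, and SPSD means symmetric positive semi-definite.
\end{itemize}

\section{Existing estimates: SPSD and indefinite cases}\label{sec:review}
Comparing each data point with a nearby landmark is an established way to analyze the
\nys\ method; see Zhang, Tsang and Kwok \cite{ZTK}. For positive definite kernels, the
diagonal of $R$ is the squared power function of kernel interpolation
\cite[Chapter 11]{Wendland}, and it satisfies the classical inequality
$R(x,x)\le\kappa(x,x)-2\kappa(x,u)+\kappa(u,u)$ for $u\in S$. Jeong, Townsend and Wang
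\cite[Section 2]{JTW} use this inequality to bound $\norm{R}_{\max}$ by a multiple of
the fill distance. These arguments depend on the positivity of $R$. For indefinite
matrices, Nakatsukasa and Park \cite{NP} and Chen, Nakatsukasa, Narendran and Park
\cite{CNNP} obtain randomized guarantees for modified approximations.

The proof of \eqref{eq:printed} in \cite{CNX} uses a block reduction, a perturbation
lemma for bilinear forms and a diagonalization of $K_{SS}K_{SS}^+$. It reaches a
correct bound for each pair of landmarks $(u,v)$. In passing from its (3.10) to its
(3.11), it then minimizes the summands of that bound separately. This step is invalid,
since the summands need not have a common minimizer.

The closest later work is that of Cai, Chow and Xi \cite[Theorems 2.1 and 2.2]{CCX}.
They treat rectangular matrices and keep the minimum outside the sum, so their
statement is correct. Their proof, the simplest earlier one known to us, quotes the
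perturbation lemma and then bounds the factors that it produces. The pointwise
inequality \eqref{eq:point} below is due to \cite{CNX,CCX}. We are not aware of an
earlier counterexample to \eqref{eq:printed}, or of another treatment of the anchor
net theorem.

\section{Error estimates for general symmetric kernels}\label{sec:error}
Throughout this section, given $x,y\in X$ and $u,v\in S$, we put
\[
  A:=K_{SS},\qquad a:=K_{xS}-K_{uS}\ \text{(a row)},\qquad
  b:=K_{Sy}-K_{Sv}\ \text{(a column)}.
\]
The set $S_x:=\{u\in S:\norm{K_{xS}-K_{uS}}\le\hat E_r\}$ is nonempty by
\eqref{eq:EE}. The corrected form of $E_r$ is
\[
  E_r^*:=\max_{x,y\in X}\ \min_{u\in S_x,\,v\in S_y}|\kappa(x,y)-\kappa(u,v)|.
\]

\begin{theorem}\label{thm:main}
Let $\kappa$ be symmetric and let $S\subset X$ be nonempty. For all $x,y\in X$ and
$u,v\in S$,
\begin{equation}\label{eq:point}
  |R(x,y)|\le|\kappa(x,y)-\kappa(u,v)|+\norm a+\norm b+\norm{A^+}\,\norm a\,\norm b .
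\end{equation}
In particular,
\begin{equation}\label{eq:main}
  \norm{R}_{\max}\le E_r^*+2\hat E_r+\norm{K_{SS}^+}\hat E_r^2 .
\end{equation}
\end{theorem}

\begin{proof}
Since $AA^+A=A$, the approximation $K_{xS}A^+K_{Sy}$ of $\kappa(x,y)$ equals
\begin{equation}\label{eq:id}
  (e_u^TA+a)A^+(Ae_v+b)=\kappa(u,v)+a(A^+A)e_v+e_u^T(AA^+)b+aA^+b .
\end{equation}
The projectors $A^+A$ and $AA^+$ have norm at most $1$, which gives \eqref{eq:point}.
For \eqref{eq:main}, take the pair $(u,v)$ that attains the minimum in $E_r^*$.
\end{proof}

\begin{remark}
The proof of \eqref{eq:point} does not use that $A$ is symmetric or square, so it also
proves \cite[Theorems 2.1 and 2.2]{CCX}. The bilinear expansion is the one behind
\cite[Lemma 3.1]{CNX}, and we claim economy here rather than a new idea. Writing the
landmark row and column as $e_u^TA$ and $Ae_v$ before expanding makes the projectors
appear directly, so no intermediate estimate is needed. The result is also an
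\emph{equality}, and this is what lets us recover \eqref{eq:printed} below.
\end{remark}

The next lemma evaluates the two middle terms of \eqref{eq:id}.

\begin{lemma}\label{lm:second}
Assume that $A$ is nonsingular or that $K$ is SPSD. Then
\begin{equation}\label{eq:second}
  R(x,y)=\bigl[\kappa(x,y)-\kappa(u,y)-\kappa(x,v)+\kappa(u,v)\bigr]-aA^+b .
\end{equation}
\end{lemma}

\begin{proof}
In both cases $Aw=0$ implies $K_{XS}w=0$. (In the SPSD case, the extension $\bar w$ of
$w$ by zeros has $\bar w^TK\bar w=0$, hence $K\bar w=0$.) Thus $a^T$ and $b$ lie in
$(\ker A)^\perp$, which is the range of both projectors. The middle terms of
\eqref{eq:id} are therefore $ae_v=\kappa(x,v)-\kappa(u,v)$ and
$e_u^Tb=\kappa(u,y)-\kappa(u,v)$.
\end{proof}

We call $K$ \emph{conditionally semi-definite} if the form $w^TKw$ is positive
semi-definite or negative semi-definite on the subspace $\{w:\sum_x w_x=0\}$. The use
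of this form as an inner product goes back to Schoenberg \cite{Schoenberg}.

\begin{theorem}\label{thm:definite}
Let $K$ be conditionally semi-definite with constant diagonal, and assume that
$K_{SS}$ is nonsingular or that $K$ is SPSD. Then
\[
  \norm{R}_{\max}\le2\hat E_r+\norm{K_{SS}^+}\hat E_r^2 .
\]
In particular, \eqref{eq:printed} holds as printed.
\end{theorem}

\begin{proof}
Take $u\in S_x$ and $v\in S_y$. The bracket in \eqref{eq:second} is $f^TKg$, where the
vectors $f=\chi_x-\chi_u$ and $g=\chi_y-\chi_v$ have zero sum. Since the diagonal is
constant,
\[
  |f^TKf|=2|\kappa(x,u)-\kappa(u,u)|=2|ae_u|\le2\hat E_r ,
\]
and likewise $|g^TKg|\le2\hat E_r$. The Cauchy--Schwarz inequality gives
$|f^TKg|\le2\hat E_r$. Finally, $|aA^+b|\le\norm{A^+}\hat E_r^2$.
\end{proof}

\begin{remark}
Five families of kernels are named in \cite[Remark 3.3]{CNX}. Gaussian and Mat\'ern
matrices are SPSD with constant diagonal, so Theorem~\ref{thm:definite} applies. For
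them the conclusion also follows from the power function inequality in
Section~\ref{sec:review}. The theorem applies to the indefinite multiquadric
$\sqrt{1+|x-y|^2/\sigma^2}$ as well: by Micchelli's theorem \cite{Micchelli}, its
matrix on any finite set of distinct points is nonsingular, and is negative definite
on vectors with zero sum. For the other two families, the sigmoid kernel and the thin
plate spline, Section~\ref{sec:examples} shows that \eqref{eq:printed} is false.
\end{remark}

The geometric estimate \cite[Corollary 3.4]{CNX} was originally deduced from
\eqref{eq:printed}. It is nevertheless true as stated.

\begin{corollary}\label{cor:lip}
Let $\kappa$ be symmetric with
$|\kappa(x,y)-\kappa(x',y')|\le L(|x-x'|^2+|y-y'|^2)^{1/2}$, and let
$\delta:=\max_{x\in X}\min_{u\in S}|x-u|$. Then
\[
  \norm{R}_{\max}\le(\sqrt2+2\sqrt r)L\delta+\norm{K_{SS}^+}\,rL^2\delta^2 .
\]
If $K_{SS}$ is nonsingular or $K$ is SPSD, the factor $\sqrt2+2\sqrt r$ can be
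replaced by $2$.
\end{corollary}

\begin{proof}
Let $u$ and $v$ be landmarks nearest to $x$ and $y$. Then
$|\kappa(x,y)-\kappa(u,v)|\le\sqrt2L\delta$ and $\norm a,\norm b\le\sqrt rL\delta$, so
\eqref{eq:point} gives the first claim. The bracket in \eqref{eq:second} has modulus at
most $2L|x-u|\le 2L\delta$, which gives the second.
\end{proof}

\section{Anchor net estimates}\label{sec:net}
The proof of \cite[Theorem 4.5]{CNX} combines a lemma on limits of neighborhoods, a
lemma on the discrepancy of a union of two sets, and an induction on the number of
boxes. We replace all three by one estimate, by counting points first and normalizing
only at the end. The devices involved are classical: adding unnormalized counting
errors, and reducing general boxes to anchored ones by inclusion--exclusion
\cite[Chapter 2]{KN}.

\subsection{Low discrepancy sets}
A \emph{box} is a product of $d$ bounded intervals of any type, possibly degenerate or
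empty. It is \emph{anchored} if it has the form $\prod_k[0,t_k)$. Let
$\Omega\subset[0,\infty)^d$ be bounded and measurable with $\lambda(\Omega)>0$. As in
\cite[Definition 4.2]{CNX}, the discrepancy of a finite nonempty set
$\cA\subset\Omega$ is
\[
  D^*_\Omega(\cA):=\sup_{J\text{ anchored}}
  \left|\frac{\#(\cA\cap J)}{\#\cA}-\frac{\lambda(\Omega\cap J)}{\lambda(\Omega)}\right| .
\]
Sets of $M$ points have \emph{low discrepancy} if this quantity is
$O(M^{-1}(\log M)^d)$ as $M\to\infty$. Halton points scaled to a box are an example
\cite{Halton}.

\subsection{Anchor nets}
Let $X\subset[0,\infty)^d$. The construction in \cite[Algorithm 4.1]{CNX} places a low
discrepancy set $\mathcal T$ in the bounding box of $X$, and groups the data points by
their $\ell^\infty$-nearest point of $\mathcal T$. Let $B_1,\dots,B_Q$ be the closed
bounding boxes of the nonempty groups, and put
\[
  \Omega:=\bigcup_iB_i,\qquad V:=\sum_i\lambda(B_i).
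\]
For a net size $m\in\mathbb N$, a set $\cA^{(i)}\subset B_i$ of
$M_i:=\lceil m\lambda(B_i)/V\rceil$ points is chosen in each box. The anchor net is
$\cA_X:=\bigcup_i\cA^{(i)}$, and $N:=\#\cA_X$.

As in \cite[Theorem 4.5]{CNX}, the boxes stay fixed while the net grows. We assume
$\lambda(B_i)>0$ for all $i$, which is implied by the hypothesis $M_i/N\ge\tau_1>0$
made there. Since $M_i\le N\le m+Q$, the numbers $M_i$, $N$ and $m$ have the same order
of magnitude. Hence
\[
  \eta_m:=\frac1m+\max_iD^*_{B_i}(\cA^{(i)})
\]
is $O(N^{-1}(\log N)^d)$ when the sets $\cA^{(i)}$ have low discrepancy. Implied
constants below are independent of $m$ and of the test box $J$.

The following lemma says that each $\cA^{(i)}$ fills its box with density $m/V$.

\begin{lemma}\label{lm:count}
For every $i$ and every box $J$,
\[
  \Bigl|\#(\cA^{(i)}\cap J)-\frac mV\,\lambda(B_i\cap J)\Bigr|\le2^dm\eta_m .
\]
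\end{lemma}

\begin{proof}
For anchored $J$, the left side is at most
$M_iD^*_{B_i}(\cA^{(i)})+|M_i-m\lambda(B_i)/V|\le m\eta_m$, because $M_i\le m$. In
general we may assume $J\subset[0,\infty)^d$. The indicator of $\prod_k[s_k,t_k)$ is a
signed sum of $2^d$ indicators of anchored boxes, and the indicator of any other box
is a pointwise limit of indicators of such half-open boxes.
\end{proof}

\begin{theorem}\label{thm:net}
Assume that $\eta_m\to0$.
\begin{enumerate}
\item We have $X\subset\Omega$, $\lambda(\Omega)>0$ and
\[
  \Omega=\bigcap_{\epsilon>0}\limsup_{m\to\infty}
  \{x\in\mathbb{R}^d:\dist_\infty(x,\cA_X)\le\epsilon\}.
\]
\item If $\lambda(B_i\cap B_j)=0$ for $i\ne j$, then $D^*_\Omega(\cA_X)=O(\eta_m)$.
Thus $D^*_\Omega(\cA_X)\to0$, and $D^*_\Omega(\cA_X)=O(N^{-1}(\log N)^d)$ when the sets
$\cA^{(i)}$ have low discrepancy.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two claims of part 1 hold by construction. A cube centered at $x\in B_i$
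meets $B_i$ in positive measure, so by Lemma~\ref{lm:count} it contains a point of
$\cA_X$ for all large $m$. If $x\notin\Omega$, then
$\dist_\infty(x,\cA_X)\ge\dist_\infty(x,\Omega)>0$ for all $m$, since $\Omega$ is
closed. This proves part 1.

For part 2, sum the estimate of Lemma~\ref{lm:count} over $i$. Points shared by several
sets $\cA^{(i)}$ cause an overcount of at most $\sum_{i\ne j}\#(\cA^{(i)}\cap B_j)$,
which is $O(m\eta_m)$ by the same lemma with $J=B_j$. Hence
\begin{equation}\label{eq:sum}
  \#(\cA_X\cap J)=\frac mV\bigl(\lambda(\Omega\cap J)+O(\eta_m)\bigr).
\end{equation}
A box $J\supset\Omega$ gives $N=\frac mV(\lambda(\Omega)+O(\eta_m))$. Dividing
\eqref{eq:sum} by this equation finishes the proof.
\end{proof}

\begin{remark}
The non-overlap hypothesis is absent from the statement of \cite[Theorem 4.5]{CNX}, but
its proof applies \cite[Lemma 4.4]{CNX}, which requires it. That lemma also requires
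the sets $\cA^{(i)}$ to be disjoint, and the rate in \cite{CNX} is stated only when
the $M_i$ are exactly proportional to the volumes $\lambda(B_i)$. Neither of these
two conditions is needed above.
\end{remark}

\begin{remark}
Overlap can be handled by thinning the net. Delete from $\cA^{(i)}$ its points in
$B_1\cup\dots\cup B_{i-1}$. The function
$\mathbf 1_J\prod_{j<i}(1-\mathbf 1_{B_j})$ is a signed sum of $2^{i-1}$ indicators of
boxes, and the sets $B_i\setminus\bigcup_{j<i}B_j$ partition $\Omega$. So
Lemma~\ref{lm:count} gives \eqref{eq:sum} for the thinned net, and its discrepancy is
$O(\eta_m)$ however the boxes intersect.
\end{remark}

\section{Examples}\label{sec:examples}
The examples below are exact calculations in the plane, apart from one $2\times2$ matrix
that shows sharpness.

\subsection{SPSD and sigmoid kernels}
Let $\kappa(x,y)=\varphi(x\cdot y)$ and $t>0$. Take $z_1=(0,0)$, $z_2=(t,0)$ and
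$x=(0,t)$, with $X=\{z_1,z_2,x\}$ and $S=\{z_1,z_2\}$. Then
\[
  K=\begin{bmatrix}p&p&p\\p&q&p\\p&p&q\end{bmatrix},\qquad
  p=\varphi(0),\quad q=\varphi(t^2).
\]
Every entry of $K$ occurs in $K_{SS}$, so $E_r=0$. Also $K_{xS}=K_{z_1S}$, so
$\hat E_r=0$. The right side of \eqref{eq:printed} therefore vanishes. However,
\eqref{eq:id} with $u=v=z_1$ and $a=0$, $b=0$ gives
\[
  R(x,x)=q-p .
\]
For $\varphi(s)=1+s$, the matrix $K$ is positive definite and $R(x,x)=t^2$ is
arbitrarily large. For the sigmoid kernel $\varphi(s)=\tanh(1+s)$, again $R(x,x)>0$. No
change of constants can repair \eqref{eq:printed}. The cause is that the value
$\kappa(x,x)$ is matched only by $(z_2,z_2)$, while the row $K_{xS}$ is matched only by
$z_1$.

\subsection{Thin plate spline}
Let $\kappa(x,y)=|x-y|^2\ln|x-y|^2$, which vanishes at distances $0$ and $1$. With
$\rho=(2+\sqrt3)^{1/2}$, take
\[
  z_1=(\rho,0),\quad z_2=(0,0),\quad x=\tfrac\rho2(\sqrt3,1),\quad
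  y=\tfrac\rho2(\sqrt3,-1),\qquad S=\{z_1,z_2\}.
\]
Then $|x-z_1|^2=|y-z_1|^2=\rho^2(2-\sqrt3)=1$, and the other four distances equal
$\rho$. In the order $z_1,z_2,x,y$,
\[
  K=c\begin{bmatrix}0&1&0&0\\1&0&1&1\\0&1&0&1\\0&1&1&0\end{bmatrix},\qquad
  c=\rho^2\ln\rho^2>0 .
\]
Again $E_r=\hat E_r=0$, while \eqref{eq:id} with $u=v=z_1$ gives $R(x,y)=c$.

In all three counterexamples $K_{SS}$ is nonsingular. Both sides of
\eqref{eq:printed} are then locally continuous in the points, so the failure persists
under small perturbations. The examples also show that neither the constant diagonal
nor conditional semi-definiteness can be dropped from Theorem~\ref{thm:definite}.

\subsection{Sharpness of the corrected bound}
Let $\alpha>0$ and $\gamma\ge\epsilon\ge0$, and let $S$ consist of the first index of
\[
  K=\begin{bmatrix}\alpha&\alpha+\epsilon\\ \alpha+\epsilon&\alpha-\gamma\end{bmatrix}.
\]
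Then $E_r^*=\gamma$, $\hat E_r=\epsilon$, $\norm{K_{SS}^+}=1/\alpha$ and
$\norm R_{\max}=\gamma+2\epsilon+\epsilon^2/\alpha$. Thus \eqref{eq:main} holds with
equality.

\subsection{Anchor nets with overlapping boxes}
Let $X=\{(0,2),(2,0),(0,6),(6,0)\}$. Let $\mathcal T=\{(0,0),(3,3)\}$, which consists
of the first two Sobol' points scaled to $[0,6]^2$. The construction gives
$B_1=[0,2]^2$ and $B_2=\Omega=[0,6]^2$, so $V=40$. When $m$ is a multiple of $10$, the
sizes $M_1=m/10$ and $M_2=9m/10$ are exactly proportional to the volumes.

Choose disjoint low discrepancy sets $\cA^{(1)}$ and $\cA^{(2)}$. For instance, use
scaled Halton points for both, after translating those for $\cA^{(1)}$ modulo $1$ by an
irrational vector. The translation increases the discrepancy by at most a constant
factor, since a translated box splits into at most four boxes. Then $N=m$, and all
stated hypotheses of \cite[Theorem 4.5]{CNX} hold. By Lemma~\ref{lm:count}, each of the
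two sets has $m/10+o(m)$ points in $J=[0,2)^2$, whereas
$\lambda(J)/\lambda(\Omega)=1/9$. Therefore
\[
  D^*_\Omega(\cA_X)\ge\frac15-\frac19-o(1)=\frac4{45}-o(1).
\]

\section{Conclusion}\label{sec:conclusion}
Each of the two main theorems of \cite{CNX} needs one correction. The error bound must
use the same landmarks in all of its terms, and the discrepancy bound needs a
hypothesis that excludes overlapping boxes. With these corrections, the first follows
from the identity \eqref{eq:id} and the second from the count in
Lemma~\ref{lm:count}. The printed error bound remains valid for Gaussian, Mat\'ern and
multiquadric kernels. The geometric estimate for Lipschitz kernels, which is the reason
for choosing evenly spread landmarks, is valid without any change.

\end{document}
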